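# A short proof of the perturbation resilience of block-iterative projection methods for linear equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikazad, Davidi and Herman showed that cyclic block-iterative methods for a finite system of linear equations, consistent or not, converge when summable perturbations are inserted between cycles. The methods use fixed symmetric positive definite weights and fixed relaxation parameters in the usual range. We give a short, self-contained proof of this theorem under the same hypotheses. The proof compares each step of the perturbed sequence with the preceding step, and one inequality shows that the step lengths are summable. It does not need a fixed point in advance, convergence of the unperturbed method, or a decomposition of the iterates. We also prove the companion theorem that the symmetric method converges to a weighted least squares solution.

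**Keywords:** block-iterative algorithms; perturbation resilience; inconsistent linear systems; weighted least squares; superiorization

## 1. Introduction

In image reconstruction, the iterates of a method for solving linear equations are often altered deliberately, for instance to lower their total variation. This practice, known as superiorization [5], relies on the method remaining convergent under such changes. For block-iterative methods with the full usual range of relaxation parameters, that guarantee was given by Nikazad, Davidi and Herman [10, Theorems 1 and 2]. This paper gives a simpler proof of their two theorems.

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The system

$$Ax=b \tag{1}$$

is not assumed to have a solution. Its rows are divided into $p$ blocks,

$$A=\begin{pmatrix}A_1\\ \vdots\\ A_p\end{pmatrix},\qquad b=\begin{pmatrix}b^1\\ \vdots\\ b^p\end{pmatrix}. \tag{2}$$

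A *cycle* of a block-iterative method corrects the current point once for each block, in order. Without perturbations, convergence was studied by Tanabe [14] for single-row blocks, and by Eggermont, Herman and Lent [6] and Elfving and Nikazad [7] for general blocks.

The proof in [10] has several layers. Convergence of the unperturbed method is imported from [7]. A lemma on nonexpansiveness then allows a theorem on inexact orbits [4, Theorem 4.1] to be applied. The fixed points in the consistent case are identified by a second lemma, on attracting operators, together with [1, Proposition 2.10(i)].

The most economical alternative we know is to continue Tanabe's analysis. The linear part of a cycle is the identity on the null space of $A$ and a strict contraction on the row space. One checks that the row space is invariant, solves an equation in it to obtain a fixed point, and projects the perturbed recursion onto the two subspaces. One component is then a convergent series, and the other is handled by the stability of contractions under errors [12].

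Recent work treats relaxed projections onto innately regular families of affine subspaces of a Hilbert space. For the unperturbed cyclic method, Bauschke and Tung [2, Theorem 5.1] also obtain a fixed point first and then reduce to the linear case. For arbitrary orders of projection, Reem and Censor [13, Theorem 3] prove boundedness under summable errors.

Each of these convergence proofs first produces a point or an orbit with which the iterates are compared. We ask whether this can be avoided, and it can: it is enough to compare the perturbed sequence with its own shift. Each step, minus the perturbation that entered it, lies in the row space. The next step is therefore shorter by a fixed factor, up to summable terms. Of the splitting argument, only the norm estimate on the row space is kept. The invariance, the construction of a fixed point, the projections and the two separate limits all disappear.

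The ingredients are classical:

- The norm estimate (Lemma 3) is the block version of Tanabe's [14]. Its proof is the usual one for products of paracontractions; compare [8].
- Summing consecutive steps is Banach's device. Its use for maps that contract only along their orbits appears in [11, Section 12.3].
- The formula for the symmetric cycle (Lemma 4) is due to Elfving and Nikazad [7], following Björck and Elfving [3]; see also [9] for single-row blocks. We derive it for completeness.

Our contribution is the direct treatment of the perturbed, possibly inconsistent iteration in (11) and (12) below, which we have not found in the literature on these methods. None of the cited results is used in our proofs.

Section 2 contains the two theorems and their proofs. Section 3 records an error bound that the proof yields for superiorized iterations, and Section 4 concludes.

## 2. Convergence of perturbed block iterations

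We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\rho$ for the spectral radius. For $1\le t\le p$, fix a symmetric positive definite matrix $M_t$, whose order is the number of rows of $A_t$, and a number $\lambda_t$ such that

$$\lambda_t>0,\qquad \lambda_t\,\rho(A_t^TM_tA_t)<2. \tag{3}$$

Since there are finitely many blocks, this is equivalent to the condition of [10] that $\varepsilon\le\lambda_t\le(2-\varepsilon)/\rho(A_t^TM_tA_t)$ for some $\varepsilon\in(0,2)$ and all $t$. Define

$$U_tx=x+\lambda_tA_t^TM_t(b^t-A_tx),\qquad \mathbf U=U_p\cdots U_2U_1. \tag{4}$$

**Theorem 1** ([10, Theorem 1]). *Assume (3). Let $\beta_k\ge0$ satisfy $\sum_{k=0}^\infty\beta_k<\infty$, let $\{v^k\}$ be bounded in $\mathbb R^n$, and let $x^0\in\mathbb R^n$. Then the iterates*

$$x^{k+1}=\mathbf U(x^k+\beta_kv^k),\qquad k\ge0, \tag{5}$$

*converge to a fixed point of $\mathbf U$. If (1) is consistent, the fixed points of $\mathbf U$ are exactly its solutions.*

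For inconsistent data, the limit has a least squares interpretation if each forward pass is followed by a backward pass. Put

$$\mathbf S=U_1U_2\cdots U_p\,U_p\cdots U_2U_1. \tag{6}$$

For a symmetric positive definite matrix $W$, a *$W$-weighted least squares solution* of (1) is a minimizer of $(Ax-b)^TW(Ax-b)$.

Let $G$ be the $m\times m$ block lower triangular matrix with blocks $G_{tt}=(\lambda_tM_t)^{-1}$ and $G_{tr}=A_tA_r^T$ for $r<t$. It is invertible because its diagonal blocks are. Set

$$\Delta=G+G^T-AA^T,\qquad \bar M_{SB}=G^{-T}\Delta\,G^{-1}. \tag{7}$$

**Theorem 2** ([10, Theorem 2]). *Under the hypotheses of Theorem 1, and whether or not (1) is consistent, the iterates $x^{k+1}=\mathbf S(x^k+\beta_kv^k)$ converge to a fixed point of $\mathbf S$. The matrix $\bar M_{SB}$ is symmetric positive definite, and the fixed points of $\mathbf S$ are exactly the $\bar M_{SB}$-weighted least squares solutions of (1).*

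Let $V$ be the range of $A^T$, that is, the row space of $A$, and put

$$Q_t=I-\lambda_tA_t^TM_tA_t,\qquad Q=Q_p\cdots Q_1.$$

Each $U_t$ is affine with linear part $Q_t$, and moves its argument by a vector of $V$. Hence, for all $x,y\in\mathbb R^n$,

$$\mathbf Ux-\mathbf Uy=Q(x-y),\qquad \mathbf Ux-x\in V. \tag{8}$$

Theorem 1 needs only the first of the next two lemmas. The second serves only to identify the fixed points of $\mathbf S$.

**Lemma 3.** *Assume (3). If $Aw=0$, then $Qw=w$; otherwise $\|Qw\|<\|w\|$. Consequently $\|Q\|\le1$, and there is a $q\in[0,1)$ such that $\|Qw\|\le q\|w\|$ for all $w\in V$.*

**Proof.** By (3), the symmetric matrix $Q_t$ has its eigenvalues in $(-1,1]$. Expansion in an orthonormal eigenbasis shows that $Q_t$ either fixes a given vector or strictly shortens it. It fixes $w$ exactly when $A_tw=0$, because $\langle w,w-Q_tw\rangle=\lambda_t\langle A_tw,M_tA_tw\rangle$.

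If $Aw=0$, every factor of $Q$ therefore fixes $w$. Otherwise, take the least $t$ with $A_tw\ne0$. The factors before $Q_t$ fix $w$, the factor $Q_t$ shortens it, and the later factors do not increase the norm.

Finally, $Aw\neq0$ for every nonzero $w\in V$, since $V$ is orthogonal to the null space of $A$. So we may take for $q$ the maximum of $\|Qw\|$ on the compact unit sphere of $V$, or $q=0$ if $V=\{0\}$. ∎

**Lemma 4.** *Assume (3). Then $\bar M_{SB}$ is symmetric positive definite and, for all $x\in\mathbb R^n$,*

$$\mathbf Sx=x+A^T\bar M_{SB}(b-Ax). \tag{9}$$

**Proof.** The matrix $\Delta$ is block diagonal, with blocks $2(\lambda_tM_t)^{-1}-A_tA_t^T$. The $t$th block is congruent to $2I-B_tB_t^T$, where $B_t=(\lambda_tM_t)^{1/2}A_t$. By (3), $\rho(B_tB_t^T)=\rho(B_t^TB_t)<2$. Thus $\Delta$ is symmetric positive definite, and so is $\bar M_{SB}$.

In the forward pass from $x$, the operator $U_t$ adds a vector $A_t^Tu^t$, where

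$$(\lambda_tM_t)^{-1}u^t=b^t-A_t\Big(x+\sum_{r<t}A_r^Tu^r\Big).$$

Stacking the $u^t$ into $u$, we get $Gu=b-Ax$, and the pass ends at $x+A^Tu$. In the backward pass the sum runs over $r>t$ instead. That pass therefore adds $A^T\tilde u$, where

$$G^T\tilde u=b-A(x+A^Tu)=(G-AA^T)u.$$

Hence $G^T(u+\tilde u)=\Delta u$, and so

$$u+\tilde u=\bar M_{SB}(b-Ax). \tag{10}$$

Since $\mathbf Sx=x+A^T(u+\tilde u)$, this proves (9). ∎

**Proof (Theorem 1).** Put $e^k=\beta_kv^k$, so that $E=\sum_{k=0}^\infty\|e^k\|<\infty$, and let $s^k=x^{k+1}-x^k$. The vector $s^k-e^k=\mathbf U(x^k+e^k)-(x^k+e^k)$ lies in $V$ by (8). Subtracting two consecutive instances of (5) gives

$$s^{k+1}=Q(s^k-e^k)+Qe^{k+1}. \tag{11}$$

By Lemma 3,

$$\|s^{k+1}\|\le q\|s^k\|+\|e^k\|+\|e^{k+1}\|. \tag{12}$$

The partial sums $L_K=\sum_{k=0}^K\|s^k\|$ therefore satisfy $L_K\le L_{K+1}\le\|s^0\|+qL_K+2E$. It follows that

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le\frac{\|x^1-x^0\|+2E}{1-q}<\infty. \tag{13}$$

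So $\{x^k\}$ converges to some $x^*$. Letting $k\to\infty$ in (5) gives $x^*=\mathbf Ux^*$.

Now suppose that $Az=b$ for some $z$. Then $\mathbf Uz=z$ by (4), and (8) and Lemma 3 give

$$\mathbf Ux=x\iff Q(x-z)=x-z\iff A(x-z)=0\iff Ax=b.\qquad ∎$$

**Proof (Theorem 2).** The operator $\mathbf S$ is the operator $\mathbf U$ of the system whose $2p$ blocks are those of (2) in the order $1,\dots,p,p,\dots,1$, each with its own $M_t$ and $\lambda_t$. Theorem 1 therefore gives convergence to a fixed point of $\mathbf S$.

By Lemma 4, $\mathbf Sx=x$ if and only if $A^T\bar M_{SB}(Ax-b)=0$. This says that the gradient of the convex function $(Ax-b)^T\bar M_{SB}(Ax-b)$ vanishes at $x$, that is, that $x$ minimizes it. ∎

In [10] the definition of $\bar M_{SB}$ is left to [7], and the matrix enters as a symmetric positive definite matrix satisfying (9); see [10, equation (22)]. The last paragraph of our proof applies to every such matrix, so the conclusion does not depend on the particular expression (7).

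## 3. A consequence for the superiorization approach

In the superiorization algorithm of [10], $v^k$ is a normalized negative subgradient or zero, and $\beta_k$ is chosen during the run. The proof above is unaffected by how they are chosen. Suppose that (3) holds, that $\|v^k\|\le1$, and that the $\beta_k$ are nonnegative and summable. Applying (13) to the sequence started at $x^k$ gives

$$\|x^k-x^*\|\le\frac{1}{1-q}\Big(\|x^{k+1}-x^k\|+2\sum_{j\ge k}\beta_j\Big). \tag{14}$$

Thus the distance to the limit is controlled by the current step and the remaining perturbations, for consistent and inconsistent data alike. The same bound holds for $\mathbf S$, with the constant $q$ of the system of $2p$ blocks.

The constant $q$ depends only on the $A_t$, $M_t$ and $\lambda_t$. It may be close to $1$ for an ill-conditioned system. The bound concerns convergence only, and says nothing about the value of the function being superiorized.

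## 4. Conclusions

Under (3), the convergence of cyclic block iterations with summable perturbations follows from one norm estimate on the row space and the step inequality (12). The existence of a fixed point and the convergence of the unperturbed method, which the original proof takes as inputs, are consequences of this argument. The argument also shows that the perturbed trajectory has finite length. The symmetric method is a special case, and one triangular calculation identifies its limit as a weighted least squares solution.
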